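# Stable Throughput of Convex Approximations to Back-Pressure Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Back-pressure power control is commonly approximated by solving a convex high-SINR problem in each slot and then tightening the approximation. We ask which arrival rates these algorithms support, in the sense of rate stability from every initial backlog. Channels are static and power limits are per link. When all coupling gains are positive and each flow has a fixed route on links of its own, the high-SINR policy supports exactly the rates that some fixed power vector can carry. This holds at every SINR, and for any continuous, strictly increasing rate function common to the links of a flow. No fixed number of tightening steps supports more. For single-hop traffic outside this region, a large enough backlog drives the powers to a limit that we identify. When a flow has a choice of routes, tightening can destroy stability: in a four-link network with one weak flow, it reduces the supportable load by an arbitrarily large factor, although it never lowers the per-slot objective.**

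***Index Terms*—Back-pressure routing, convex approximation, fluid limits, high-SINR approximation, overload, power control, stability region.**

## I. Introduction

Back-pressure routing [13] attains the largest stable throughput of a wireless network, provided that the link powers maximize a backlog-weighted sum of rates in every slot. Matskani, Sidiropoulos, and Tassiulas [8] identified this back-pressure power control (BPPC) problem as NP-hard and proposed two approximations. The first replaces each rate $\log(1+\gamma)$ by $\log\gamma$, where $\gamma$ is the signal to interference plus noise ratio (SINR), and solves the resulting convex problem. The second refines that solution by the tightening steps of the SCALE algorithm [9], which can only raise the objective.

It is natural to believe that the first algorithm is trustworthy only at high SINR, and that the second is at least as good as the first. Both beliefs concern a single slot. In a running network, however, the errors of one slot change the weights of the next. Our aim is to find the arrival rates that the algorithms stabilize once this loop is closed.

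Both beliefs turn out to be wrong. On fixed routes with dedicated links and positive gains, the queues cancel the error of the high-SINR approximation exactly, however low the SINRs are (Claim 3). With a choice of routes, tightening can undo this cancellation and starve a flow (Claim 6). We also show, for single-hop traffic, that the short periodic orbits emphasized in [8] can carry more than any fixed power vector, but only until the backlog becomes large (Claim 5).

Earlier analyses of the high-SINR policy take $\log\gamma$ to be the service rate itself [4], [14]. Guarantees for approximate scheduling rest on a per-slot approximation ratio [5]. The closest results concern utility-maximizing allocations. Extending an argument for fair bandwidth sharing [1], Shneer and Stolyar [10] showed that maximizing a queue-weighted concave utility stabilizes single-hop loads inside a possibly nonconvex rate set. Their multihop results require symmetric routing. Liu *et al.* [6] gave necessary and sufficient conditions for $\alpha$-fair allocations on nonconvex sets.

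Since $\log\gamma=\log(e^c-1)$ is concave in the Shannon rate $c$, the single-hop Shannon case of our stability region is essentially a variant of these results. We go beyond them in treating multihop back-pressure, in needing no concavity, and in determining the behavior in overload. Our Lyapunov function is the one Massoulié [7] used for proportional fairness, with log-rates replaced by log-SINRs. Overload limits for fair sharing on convex rate regions appear in [3]. We know of no earlier result on the throughput effect of tightening.

## II. System Model

There are $L$ links, with powers $0\le p_\ell\le P_\ell$, noise powers $V_\ell>0$, and gains $G_{k\ell}\ge0$, $G_{\ell\ell}>0$. Any spreading gain is absorbed in the $G_{k\ell}$. The SINR of link $\ell$ is

$$\gamma_\ell(p)=\frac{G_{\ell\ell}p_\ell}{I_\ell(p)},\qquad I_\ell(p):=V_\ell+\sum_{k\ne\ell}G_{k\ell}p_k .$$

Its rate is $c_\ell=\phi_\ell(\gamma_\ell)$, where $\phi_\ell$ is continuous and strictly increasing, with $\phi_\ell(0)=0$. Only a bounded range of SINRs occurs, so we may take $\phi_\ell$ to be unbounded. *Shannon rates* means $\phi_\ell(\gamma)=\log(1+\gamma)$.

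Each flow $f$ has a source and a destination. Each link is assigned to one flow, which is automatic in the single-flow setting of [8]. Every queue has a path to its destination, where the backlog is zero. Let $W(t)$ be the vector of backlogs. Link $\ell=(i,j)$ has differential backlog $D_\ell=\max\{0,W_i-W_j\}$, computed for its own flow. Links with $D_\ell=0$ are silent. The others move $c_\ell$ units of data, unless the queue runs out first. The BPPC objective is $J(p):=\sum_\ell D_\ell c_\ell(p)$. We write $|\cdot|$ for the $\ell_1$ norm, and note that $|D|\ge\max_iW_i$.

Arrivals $\xi_f(t)$ are added at the end of each slot. A policy *supports* $\lambda>0$ if $W(t)/t\to0$ for every initial backlog and every bounded arrival sequence with time average $\lambda$. The *fixed-power region* $\mathcal R$ is the set of $\lambda>0$ that can be routed within the capacities $c_\ell(p)$ of a single power vector $p$. It is not convex in general.

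## III. Convex Approximation

For weights $u\ge0$, let $H(u)$ maximize $\sum_{\ell:u_\ell>0}u_\ell\log\gamma_\ell(p)$, with $p_\ell=0$ when $u_\ell=0$. Let $h(u)$ be the maximum value. The problem is convex in the log-powers. The two batch algorithms of [8] are as follows.

**Algorithm 1:** `High-SINR`. Transmit with powers $H(D(t))$.

**Algorithm 2:** `Successive Approximation` (for Shannon rates). Set $p^{(0)}=H(D(t))$ and

$$p^{(s+1)}=H(u^{(s)}),\qquad u^{(s)}_\ell=D_\ell(t)\,\alpha_\ell,\qquad \alpha_\ell=\frac{\gamma_\ell(p^{(s)})}{1+\gamma_\ell(p^{(s)})}.$$

Transmit with $p^{(s)}$ for some $s\ge1$, or with a limit point of these iterates.

Each tightening step maximizes the lower bound on $J$ given by

$$\log(1+\gamma)\ \ge\ \log(1+z)+\frac{z}{1+z}\log\frac{\gamma}{z},\tag{1}$$

with $z$ equal to the current SINR. Hence $J(p^{(s)})$ is nondecreasing in $s$ [8], [9].

Define interference prices and a power update by

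$$\pi_k:=\sum_{\ell\ne k}\frac{u_\ell G_{k\ell}}{I_\ell(p)},\qquad T_u(p)_k:=\min\{P_k,\ u_k/\pi_k\},\tag{2}$$

with $T_u(p)_k=0$ if $u_k=0$, and $T_u(p)_k=P_k$ if $u_k>0=\pi_k$. The Best Response algorithm [4], used as a baseline in [8], performs one update per slot: $p(t)=T_{D(t)}(p(t-1))$.

We say that a policy *tracks* $H$ if, for each $\eta>0$ and each bound on the arrivals, there is an $m$ such that $|p(t)-H(D(t))|\le\eta$ whenever $t\ge m$ and $|W(t)|\ge m$. Algorithm 1 does so trivially. The fixed-point part of the next claim is well known; see, e.g., [12]. All proofs are in the Appendix.

*Claim 1:* $H(u)$ is the unique fixed point of $T_u$. If all $G_{k\ell}>0$, then $H$ is continuous on $u\ne0$, and Best Response tracks $H$.

## IV. Stable Throughput

Throughout this section, all $G_{k\ell}$ are positive.

### A. A Ceiling for Continuous Policies

*Claim 2:* Suppose the powers are a continuous, scale-invariant function of $D\ne0$. This includes Algorithm 1, and Algorithm 2 with any fixed number of steps. If $\lambda\notin\mathcal R$, there is an initial backlog from which the total backlog grows linearly under constant arrivals $\lambda$.

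The reason is that such a policy always has a direction of backlog growth that reproduces itself. Along that direction the powers never change, so no time sharing takes place.

This bears on the experiments of [8]. Their relays cannot listen while they talk, so a fixed power vector can make almost no use of them. The direct link in their small network carries about 7.5 packets per slot. Claim 2 thus indicates that the 9.7 reported for Algorithm 1 relies on oscillation, and is not sustained from every initial backlog. There is no conflict with the simulations, since the offending backlog may be very large.

### B. The High-SINR Policy Attains the Ceiling

We say that the network has *dedicated routes* if the links of each flow form a single path and share one rate function $\phi_f$. Different routes may pass through the same nodes, and interference is arbitrary. Single-hop traffic is a special case.

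*Claim 3:* On dedicated routes, any policy that tracks $H$ supports $\lambda$ if and only if $\lambda\in\mathcal R$. In particular, this holds for Algorithm 1 and for Best Response.

Neither algorithm uses the arrival rates, the direct gains, or the rate functions. The claim therefore covers saturating throughput curves that are unknown to the controller. Together with Claim 2, it shows that no fixed number of tightening steps enlarges the supported region on such networks.

The key is to measure backlog in log-SINR units. Let $y_\ell=\log\gamma_\ell$, and let $y^*_\ell=\log\phi_f^{-1}(\lambda_f)$ be the value that link $\ell$ needs. At large backlogs, the function $h(D)-\sum_\ell y^*_\ell D_\ell$ decreases at the rate

$$\Delta:=\sum_\ell\,(y_\ell-y_{\ell^-})(c_\ell-c_{\ell^-}).\tag{3}$$

Here $\ell^-$ is the preceding link of the route. For the first link we set $y_{\ell^-}=y_\ell^*$ and $c_{\ell^-}=\lambda_f$. Every term in (3) is nonnegative simply because rate increases with SINR.

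For Shannon rates, the argument of [1], [10] also gives an explicit bound, which does not deteriorate at low SINR.

*Claim 4:* Consider Algorithm 1 with Shannon rates on dedicated routes of at most $n$ hops. Let the arrival vectors be i.i.d. with mean $\lambda$, and let all arrivals and rates be at most $b$. Suppose some power vector gives every link of every flow $f$ an SINR of at least $(1+\epsilon)(e^{\lambda_f}-1)$, where $\epsilon>0$. Then

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E|W(\tau)|\ \le\ \frac{2nLb(1+b)}{\log(1+\epsilon)}.$$

The proof applies (1) at $z=e^{\lambda_f}-1$ and divides out the slope, flow by flow. In effect, a weak flow builds a longer queue, and its queue supplies the coefficient that tightening was meant to compute.

### C. Overload

Outside $\mathcal R$, single-hop traffic can be described precisely. Flows are now indexed by their links.

*Claim 5:* Consider single-hop traffic, a policy that tracks $H$, and $\lambda\notin\mathcal R$. The function

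$$\Phi(p):=\sum_\ell\int_{\gamma_\ell(p)}^\infty\max\{0,\lambda_\ell-\phi_\ell(s)\}\,\frac{ds}{s}$$

has a unique minimizer $p^\circ$, and $z:=\lambda-c(p^\circ)$ is positive in every coordinate. Under constant arrivals, there is an $r_0$ such that, from any initial backlog, either $|W(t)|<r_0$ for all $t$, or

$$p(t)\to p^\circ\qquad\text{and}\qquad W(t)/t\to z.\tag{4}$$

If the arrival vectors are bounded and i.i.d. with mean $\lambda$, and the arrivals at some link exceed its largest rate with positive probability, then (4) holds almost surely.

Both alternatives occur. Take two links with Shannon rates, $P_\ell=V_\ell=1$, and all four gains equal to $M\ge100$. Let both arrival rates be $\mu=\frac12\log(1+M/3)$, and run Algorithm 1 from the backlog $(w,\mu)$, where $3\mu/2\le w\le2\mu$. By (2), $p_1=1$ and $Mp_2\le2$. The first queue is therefore emptied, while $c_2\le\mu/2$. The next backlog has the same form with the links exchanged. This push-pull orbit carries $\mu$ on each link forever.

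By symmetry, however, $p^\circ=(1,1)$, and $c_\ell(p^\circ)<\log2$. After one sufficiently large burst, the throughput of each link falls permanently from about $\frac12\log M$ to less than $\log2$.

## V. Effect of Tightening

### A. A Better Objective Can Destabilize the Network

We now use Shannon rates and allow zero gains. Flow 1 goes from node 1 to node 3, either directly on link $A=(1,3)$, or through a full-duplex relay on links $B=(1,2)$ and $C=(2,3)$. Flow 2 uses link $E=(4,5)$. All noise powers are 1, and the node-to-node gains are

$$g_{12}=g_{23}=g_{15}=1,\quad g_{13}=g_{42}=g_{43}=a,\quad g_{45}=d,\quad g_{22}=g_{25}=0.$$

The power limits are $P_A=M$, $P_B=P_E=1$, and $P_C=3$.

*Claim 6:* For every $K\ge2$, there are $a,d,M$ and $\lambda\in\mathcal R$ with the following properties.

1. Algorithm 1 supports $\lambda$.
2. Take any $\theta\in[1/K,1]$ and constant arrivals $\theta\lambda$, starting from empty queues. Then Algorithm 2 delivers at most a fraction $1/K$ of the traffic of flow 2, whatever its stopping rule.

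In the construction, flow 2 has a very small rate. Tightening silences its link, so its queue grows. That queue still has a large weight in the high-SINR starting point, where it suppresses the fast link $A$. The iteration is then trapped on the slow relay route. Consequently, the queue of flow 1 grows as well, and keeps flow 2 silenced.

### B. A Safe Starting Point

If the traffic is known, a different starting point removes the danger. The following is a short consequence of the usual drift argument [5], [13].

*Claim 7:* Assume Shannon rates and $\lambda\in\mathcal R$. Let $\nu_\ell$ be the link loads of a routing of $\lambda$ that fits a fixed power vector, and put $u_\ell(t)=(1-e^{-\nu_\ell})D_\ell(t)$. Any policy with $J(p(t))\ge J(H(u(t)))$ in every slot supports $\lambda$.

One may thus solve one more convex problem per slot, and keep whichever of its solution and the output of Algorithm 2 has the larger objective.

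## VI. Conclusion

We have studied the convex approximations of BPPC as feedback policies. On dedicated routes with positive gains, the high-SINR policy supports exactly the fixed-power region, at any SINR. In the single-hop case, throughput beyond that region is lost once the backlog becomes large. When routes can be chosen, tightening may cost an unbounded factor of load.

Several questions remain open. We have not determined the region of Algorithm 1 when flows share links or have several routes; for the latter case Claim 2 gives an upper bound. We do not know whether a fixed number of tightening steps can shrink the region on dedicated routes. Per-node power limits and the warm-started adaptive algorithms of [8] are not covered by our analysis.

## Appendix

*Proof: (Claim 1)* On the support of $u$, the objective is concave in the log-powers and tends to $-\infty$ as any of them does. A maximizer therefore exists. The derivative with respect to $\log p_k$ is $u_k-p_k\pi_k$, so the maximizers are exactly the fixed points of $T_u$.

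Give the power vectors with the same support as $u$ the metric $\max_k|\log p_k-\log p_k'|$. The gradient of $\log I_\ell$ in the log-powers has $\ell_1$ norm at most

$$\sigma:=1-\min_j V_j/I_j(P)<1.$$

Hence $T_u$ is a $\sigma$-contraction. Its range has diameter at most $\max_j\log(I_j(P)/V_j)$. The fixed point is thus unique, and $T_u^m(p)\to H(u)$ uniformly in $u$ and $p$.

With positive gains, $T_u(p)$ is scale-invariant in $u$ and jointly continuous for $u\ne0$. So $H$ is continuous. Finally, $D$ changes by a bounded amount per slot. For fixed $m$ and large $|W(t)|$, the last $m$ updates of Best Response are therefore uniformly close to $T_{D(t)}^m$. This gives tracking. ■

*Proof: (Claim 2)* For a backlog vector $z$ with $|z|=1$, let $F_i(z)$ be the arrival rate plus the incoming link rates minus the outgoing link rates at queue $i$. The map $F$ is continuous, and $F_i(z)\ge0$ when $z_i=0$.

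Take $\kappa>\max|F|$. By Brouwer's theorem, the map sending $z$ to the normalized positive part of $\kappa z+F(z)$ has a fixed point. At that point $F_i(z)\le0$ whenever $z_i=0$, so $F_i(z)=0$ there. It follows that $F(z)=\theta z$ for a scalar $\theta$.

Suppose $\theta\le0$. Sum $F_i$ over any set of queues of flow $f$ that contains its source. The total rate of the links leaving that set is then at least $\lambda_f$. By the max-flow min-cut theorem $\lambda\in\mathcal R$, a contradiction. So $\theta>0$. For $r$ large enough that no positive queue runs out, $W(t)=(r+\theta t)z$ is a trajectory. ■

*Preliminaries for Claims 3 and 5:* Index each queue by its outgoing link. Let $x_\ell(w)$ be the backlog at the transmitter of $\ell$ minus that at its receiver. Let $b$ bound all arrivals and rates.

The function $h$ is convex and positively homogeneous. By (2), $H_\ell(u)$ is at least a constant times $u_\ell/|u|$. Hence $h$ is continuous on the whole orthant. For $u>0$ the maximizer is unique and continuous, so $h$ is continuously differentiable there, with gradient $y=\log\gamma(H(u))$. Put

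$$U(w):=h(x(w))-y^*\cdot x(w)\qquad\text{for }x(w)\ge0 .$$

Then $|U(w)|\le C_0|w|$ for a constant $C_0$. We use three facts.

*(F1) Fluid paths.* Consider runs of a tracking policy, with both time and backlog divided by scales $r\to\infty$, as in [2]. Suppose the scaled initial backlogs converge and the scaled cumulative arrivals converge to $\lambda t$. Then a subsequence converges locally uniformly to a Lipschitz path $w$. Wherever $w\ne0$,

$$\dot w_\ell=c_{\ell^-}-c_\ell,\qquad c=c\big(H(\max\{0,x(w)\})\big).\tag{5}$$

Indeed, subsequences converge by the Arzelà–Ascoli theorem, and the powers converge by tracking and the continuity of $H$. A queue can run out only if $W_\ell<b$. In that case $D_\ell/|D|\to0$, so $c_\ell\to0$, and the shortfall vanishes in the limit.

*(F2) Dissipation.* If $x(w(t_0))\ge0$ and $w\ne0$ on $(t_0,t_1]$, then $x>0$ and $\dot U=-\Delta$ on $(t_0,t_1]$.

To see this, note that $x_\ell\le0$ implies $c_\ell=0$, and hence $\dot x_\ell\ge c_{\ell^-}$. If $c_{\ell^-}>0$ throughout $(t_0,t_1]$, then $x_\ell$ increases strictly wherever it is nonpositive. Since $x_\ell(t_0)\ge0$, we get $x_\ell>0$, and so $c_\ell>0$, on that interval. Induction along each route, starting from $\lambda_f>0$, gives $x>0$. As $y^*$ is constant along each route, summation by parts gives

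$$\dot U=\sum_\ell(y_\ell-y_\ell^*)\dot x_\ell=\sum_\ell(y_\ell-y_{\ell^-})\dot w_\ell=-\Delta .$$

If $\lambda\notin\mathcal R$, then moreover $\Delta\ge\delta$ for a constant $\delta>0$. By compactness, there is an $\epsilon>0$ such that every power vector leaves some link at least $\epsilon$ below its arrival rate. Some hop of that route then has $c_{\ell^-}-c_\ell\ge\epsilon/L$. The function $\phi_f(e^y)$ is uniformly continuous on every half-line bounded above, so $y_{\ell^-}-y_\ell$ is also bounded below. That single term of (3) is at least $\delta$.

*(F3) Escape.* Let $\mathcal K$ be a closed cone in the orthant, and let $T>0$. Suppose every fluid path with $w(0)\in\mathcal K$ and $|w(0)|=1$ has $|w(T)|\ge3$, with $w(T)$ interior to $\mathcal K$ relative to the orthant.

Define a *stage* to start at a backlog of norm $r$ and last $\lceil Tr\rceil$ slots. Call it *regular* if its cumulative arrivals stay within $\eta r$ of their mean. Then there are $\eta>0$ and $r_0\ge1$ such that every regular stage starting in $\mathcal K$ with $r\ge r_0$ ends in $\mathcal K$ with norm at least $2r$. Otherwise, a sequence of counterexamples with $\eta\to0$ and $r\to\infty$ would yield, by (F1), a fluid path violating the hypothesis.

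Now consider an infinite run of such stages, starting at times $t_k$ with norms $r_k$. The ratios $r_{k+1}/r_k$ are at least 2 and bounded above. Therefore

$$\liminf_k\ r_k/t_k>0\qquad\text{and}\qquad\limsup_k\ t_{k+1}/t_k<\infty.\tag{6}$$

*Proof: (Claim 3)* Let $\lambda\in\mathcal R$. Some power vector achieves log-SINRs of at least $y^*$, so $U\ge0$. For any run, the limits of $W(\lfloor rt\rfloor)/r$ are fluid paths with $w(0)=0$.

Suppose such a path has $w(t_1)\ne0$, and let $t_0$ be its last zero before $t_1$. By (F2), $U$ is nonincreasing on $[t_0,t_1]$. It starts at zero and is nonnegative, so it vanishes throughout. Then $\Delta=0$, which forces $c_\ell=c_{\ell^-}$ for all $\ell$. By (5), $\dot w=0$, contradicting $w(t_1)\ne0$. Thus every limit is zero, and $W(t)/t\to0$.

Now let $\lambda\notin\mathcal R$. The set of vectors dominated by an achievable log-SINR vector is closed, and it is convex because each $\log\gamma_\ell$ is concave in the log-powers. It does not contain $y^*$. Separation gives $u\ge0$ with $h(u)<y^*\cdot u$. Hence the cone

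$$\mathcal K=\{w:\ x(w)\ge0,\ U(w)\le0\}$$

contains a nonzero vector. A fluid path starting at a unit vector of $\mathcal K$ has $U\le-\delta t$ until it first vanishes, so it never vanishes. At time $T=3C_0/\delta$ it has $|w|\ge3$, $x>0$, and $U<0$.

Thus (F3) applies. Under constant arrivals every stage is regular. Starting from a large backlog in $\mathcal K$, (6) shows that $W(t)/t\not\to0$. ■

*Proof: (Claim 4)* Put $\alpha_f=1-e^{-\lambda_f}$. Apply (1) with $z=e^{\lambda_f}-1$, and use the optimality of $H(D)$. With $f$ denoting the flow of link $\ell$,

$$\sum_\ell D_\ell\frac{c_\ell-\lambda_f}{\alpha_f}\ \ge\ h(D)-y^*\cdot D\ \ge\ |D|\log(1+\epsilon).$$

Let $\hat c_\ell=\min\{W_\ell,c_\ell\}$ be the data actually sent, with $\hat c_{\ell^-}=\xi_f$ on the first link. On a route with source backlog $W_{\rm src}$,

$$\sum_\ell W_\ell(\hat c_{\ell^-}-\hat c_\ell)=W_{\rm src}\,\xi_f-\sum_\ell D_\ell\hat c_\ell,\qquad W_{\rm src}\le\sum_\ell D_\ell .$$

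Also $D_\ell(c_\ell-\hat c_\ell)\le b\hat c_\ell$, since $\hat c_\ell<c_\ell$ implies $D_\ell\le W_\ell=\hat c_\ell$. The expected increment of $\sum_\ell W_\ell^2/(2\alpha_f)$ is therefore at most

$$-\mathbb E|D|\log(1+\epsilon)+\sum_\ell\frac b{\alpha_f}\,\mathbb E\Big[\hat c_\ell+\frac{\hat c_{\ell^-}+\hat c_\ell}2\Big].$$

The long-run average of each $\mathbb E\hat c_\ell$ is at most $\lambda_f$, and $\lambda_f/\alpha_f\le1+\lambda_f\le1+b$. Average over time and use $|W|\le n|D|$. ■

*Proof: (Claim 5)* Here $x(w)=w$ and $\dot w=\lambda-c$. Write $\psi_\ell=\log\phi_\ell^{-1}$, so that $y_\ell=\psi_\ell(c_\ell)$. Define

$$U_\pm(v):=h(v)-\sum_\ell\int_0^{v_\ell}\psi_\ell(\lambda_\ell\pm s)\,ds .$$

*Step 1: the limit point.* Rescaling the vector found in the proof of Claim 2 gives $z\ne0$ with $z=\lambda-c(H(z))$. Since $c_\ell=0$ exactly when $z_\ell=0$, we have $0<z_\ell<\lambda_\ell$ for all $\ell$.

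Put $p^\circ=H(z)$. As a function of $y_\ell$, the $\ell$th term of $\Phi$ is convex, with slope $-z_\ell$ at $y_\ell(p^\circ)$. Hence

$$\Phi(p)-\Phi(p^\circ)\ \ge\ z\cdot\big(y(p^\circ)-y(p)\big)\ \ge\ 0,$$

and the last inequality is strict unless $p=p^\circ$.

*Step 2: a nonzero fluid path never reaches zero.* Suppose it first does so at time $t_1$. Set $v=w/(t_1-t)$ and $\tau=-\log(t_1-t)$. Then $v\in[0,b]^L$ and $dv/d\tau=\lambda+v-c$. Therefore

$$\frac{dU_+}{d\tau}=-\sum_\ell\big(\psi_\ell(\lambda_\ell+v_\ell)-\psi_\ell(c_\ell)\big)(\lambda_\ell+v_\ell-c_\ell).$$

Every term of the sum is nonnegative. The term of the link singled out in (F2) is at least $\delta$, because $v_\ell\ge0$. As $\tau\to\infty$ this forces $U_+\to-\infty$. But $U_+$ is bounded on $[0,b]^L$.

*Step 3: large backlogs escape.* By Step 2 and (F2), a fluid path with $|w(0)|=1$ satisfies $U(w(T))\le C_0-\delta T$. Taking $T=4C_0/\delta$ gives $|w(T)|\ge3$. So (F3) applies with $\mathcal K$ equal to the whole orthant. Under constant arrivals, (6) holds as soon as $|W|$ reaches $r_0$.

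For i.i.d. arrivals, Hoeffding's inequality and a union bound show that a stage is irregular with probability $O(re^{-\kappa r})$, for some $\kappa>0$. Enlarge $r_0$ so that an infinite run of regular stages follows each visit to $\{|W|\ge r_0\}$ with conditional probability at least $1/2$. The assumption on large arrivals ensures that this set is reached from every state almost surely. Hence an infinite run eventually occurs, and (6) holds almost surely.

Under (6), every limit $w$ of $W(\lfloor rt\rfloor)/r$ has $w(0)=0$ and is nonzero at arbitrarily small times. By Step 2, it is nonzero for all $t>0$.

*Step 4: every such path is $w(t)=tz$.* Set $v=w/t$ and $\tau=\log t$, which ranges over all of $\mathbb R$. Then $dv/d\tau=\lambda-v-c$ and $0\le v\le\lambda$. Since $U(w(t))\le-\delta t$, we also have $|v|\ge\delta/C_0$.

On this compact set the velocity is continuous. Its $\ell$th coordinate is positive on the face $v_\ell=0$ and negative on the face $v_\ell=\lambda_\ell$. So there is a strip along each face in which the velocity points inward at a speed bounded below. A trajectory that stays in the box for all negative $\tau$ cannot visit these strips. Thus $v$ remains in a compact subset of the open box $\prod_\ell(0,\lambda_\ell)$.

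On the open box, $U_-$ is strictly convex, with gradient $\psi(c)-\psi(\lambda-v)$. Its only critical point, and its minimizer, is $z$. Furthermore,

$$\frac{dU_-}{d\tau}=-\sum_\ell\big(\psi_\ell(c_\ell)-\psi_\ell(\lambda_\ell-v_\ell)\big)(c_\ell-\lambda_\ell+v_\ell),$$

which is continuous in $v$ and negative except at $z$.

Suppose $v(\tau_0)\ne z$. For $\tau\le\tau_0$ we have $U_-(v(\tau))\ge U_-(v(\tau_0))>U_-(z)$, so $v$ stays away from $z$. The derivative is then below a negative constant, and $U_-\to\infty$ as $\tau\to-\infty$. This is impossible on a compact set. Hence $v\equiv z$ and $W(t)/t\to z$. Tracking and the continuity of $H$ give $p(t)\to p^\circ$. ■

*Proof: (Claim 6)* Choose, in this order,

$$\lambda_1=2K,\qquad \bar c=\log(1+5e^{\lambda_1+1})+\log4,\qquad Q=6+2\bar c,$$

$$a=\frac1{640Q},\qquad M=\frac{5e^{\lambda_1+1}}a,\qquad\eta=\frac1{3M}.$$

The gain $d\le a/Q$ is chosen last, and

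$$\lambda_2=\frac12\log\Big(1+\frac{d\eta}{4(M+2)}\Big)\le1.$$

The interference terms and prices are

$$\begin{aligned}
I_A&=1+ap_B+p_C+ap_E,&\pi_A&=u_B/I_B+au_C/I_C+u_E/I_E,\\
I_B&=1+p_A+ap_E,&\pi_B&=au_A/I_A+au_C/I_C+u_E/I_E,\\
I_C&=1+a(p_A+p_B+p_E),&\pi_C&=u_A/I_A,\\
I_E&=1+p_A+p_B,&\pi_E&=a(u_A/I_A+u_B/I_B+u_C/I_C).
\end{aligned}$$

We have $I_A\le5$, and every $I_\ell$ is at most $M+2$. Flow 1 delivers at most $\bar c$ per slot. Running only $A$ and $E$ at full power shows that $\lambda\in\mathcal R$. Put

$$S:=D_B+D_C=\max\{W_1,W_2\},$$

and note that $D_A=W_1\le S$ and $D_E=W_4$.

*Algorithm 1 supports $\lambda$.* We make three observations.

(i) Suppose $W_1>0$, $W_2\le(1+\eta)W_1$, and $W_4\le\eta W_1$. Then

$$p_A\pi_A\le\frac M{M+1}(1+2\eta)W_1<D_A .$$

So $p_A=M$ by (2), and $c_A\ge\lambda_1+1$.

(ii) If $W_2\ge W_1$, node 2 receives nothing.

(iii) If $W_4>\eta S/2$, then $\pi_E\le2S$ gives $p_E\ge\eta/4$, and so $c_E\ge2\lambda_2$.

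Take any Lipschitz limit $w$ of $W(\lfloor rt\rfloor)/r$, and let

$$N=\max\Big\{w_1,\ \frac{w_2}{1+\eta/2},\ \frac{3w_4}{2\eta}\Big\}.$$

When $N>0$ and its first, second, or third term attains the maximum, the hypotheses of (i), (ii), or (iii), respectively, hold strictly. That term is then locally nonincreasing. Since $N(0)=0$, we get $N\equiv0$, and so $W(t)/t\to0$.

*Algorithm 2 blocks the fast link.* We show that

$$2S\le W_4\le QS,\ \ S>0\quad\Longrightarrow\quad p_A^{(s)}\le2\ \text{ for all }s\ge0.\tag{7}$$

Scale the weights so that $S=1$. At $s=0$, (2) gives $p_A\le I_E/2\le(2+p_A)/2$, so $p_A\le2$. In every tightening step, $u_E\le Qd\le a$ and $u_C\le1$. Primes below denote the next iterate.

First suppose $D_B\ge1/4$. At $s=0$ we have $\pi_B\le2Q$, so $p_B\ge1/(8Q)$. Assume inductively that $p_A\le2$ and $p_B\ge1/(8Q)$. Then

$$u_A\le\gamma_A\le2a,\qquad u_B\ge\tfrac14\cdot\tfrac{p_B}5\ge4a .$$

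Hence $\pi_B'\le3a$ and $p_B'=1$. Also $p_A'\le u_AI_B'/u_B\le(2+p_A')/2$, so $p_A'\le2$.

Now suppose $D_B<1/4$, so that $D_C>3/4$. At $s=0$ we have $p_C\ge\min\{3,\frac34(1+p_C)\}$, which forces $p_C=3$. Assume inductively that $p_A\le2$ and $p_C=3$. Then

$$u_A\le\gamma_A\le\frac a2,\qquad u_C\ge\frac34\cdot\frac3{4+4a}\ge\frac12 .$$

Hence $p_C'=3$. Also $p_A'\le u_AI_C'/(au_C)\le1+a(p_A'+2)$, so $p_A'\le2$.

This proves (7). Under its hypothesis, flow 1 delivers at most $2a+\log4<3/2$ in the slot.

*Algorithm 2 starves flow 2.* We show that, for small $d$ and a constant $\kappa$ independent of $d$,

$$W_4\le QS,\ \ S>0\quad\Longrightarrow\quad c_E(p^{(s)})\le\kappa d^2\ \text{ for all }s\ge1.\tag{8}$$

Again scale to $S=1$. One of $B$ and $C$ has weight at least $1/2$. At $s=0$ its price is at most $Q+2$, so its power is at least $1/(2Q+4)$. Therefore $J(p^{(0)})\ge J_0$, for a constant $J_0>0$ independent of $d$.

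The objective never decreases. On links $A$, $B$, and $C$ we have $c_\ell\le\gamma_\ell\le(1+M)\alpha_\ell$. At every iterate, then,

$$J_0\le(1+M)(u_A+u_B+u_C)+Qd .$$

For $d\le J_0/(2Q)$, this gives

$$\pi_E'\ge\frac{aJ_0}{2(1+M)(M+2)}.$$

Since $p_E'\le Qd/\pi_E'$ and $c_E\le dp_E'$, (8) follows. Both (7) and (8) pass to limit points of the iterates.

*The queues stay in the region of (8).* Let $X=W_1+W_2$, so that $S\le X\le2S$. Flow 1 brings at least 2 units per slot, and flow 2 brings at most 1. Thus $X\ge2$ for $t\ge1$. We prove by induction that $W_4\le QX/2$, which is clear at $t=1$. Primes now denote the next slot.

If $W_4\ge2X$, the hypothesis of (7) holds. Then $X$ grows by at least $1/2$, while $W_4$ grows by at most $1\le Q/4$. If instead $W_4<2X$, then $X'\ge\max\{2,X-\bar c\}$, and

$$W_4'\le2X'+2\bar c+1\le(3+\bar c)X'=QX'/2 .$$

So $W_4\le QS$ in every slot, and by (8) flow 2 delivers at most $\kappa d^2$ per slot. Since $\lambda_2$ is of order $d$, we may choose $d$ so that $\kappa d^2\le\lambda_2/K^2\le\theta\lambda_2/K$. ■

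*Proof: (Claim 7)* Apply (1) with $z_\ell=e^{\nu_\ell}-1$ on each link with $\nu_\ell>0$. This gives

$$J(p)\ \ge\ \sum_\ell D_\ell\nu_\ell+\sum_{\ell:u_\ell>0}u_\ell\log\frac{\gamma_\ell(p)}{z_\ell}.$$

The last sum is nonnegative at the power vector that carries $\nu$, and hence also at its maximizer $H(u)$. Flow conservation then yields

$$J(p(t))\ \ge\ \sum_\ell D_\ell\nu_\ell\ \ge\ \sum_f\lambda_fW_{{\rm src}(f)}.$$

A queue runs out only when its backlog is bounded, which changes $\sum_\ell D_\ell c_\ell$ by at most a constant. The increment of $\frac12\sum_iW_i^2$ in slot $t$ is therefore at most

$$O(1)+\sum_fW_{{\rm src}(f)}(t)\,\big(\xi_f(t)-\lambda_f\big).$$

The partial sums of $\xi_f-\lambda_f$ are $o(t)$, and the backlogs have bounded increments. Summation by parts gives $\sum_iW_i(t)^2=o(t^2)$. ■
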